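# Minimax rates and the limits of the weighted group Lasso in misspecified Cox models with weak curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for misspecified Cox models rely on a curvature assumption, for instance that the Hessian of the expected loss dominates a multiple $\kappa$ of the design covariance. We find the optimal dependence on $\kappa$. We consider $p\ge n$ bounded covariates in groups of size $d$, and a pseudo-true coefficient of bounded norm with at most $\gamma$ coordinates in its active groups. We assume a restricted eigenvalue condition on the covariance and conditions on follow-up and covariate drift. Put $\Gamma=\min(\gamma,1/\kappa)$ and suppose that $\gamma\Gamma\sqrt{\log p/n}$ is small. For time-dependent covariates, the minimax prediction error has order $\gamma\Gamma^2\log p/n$, and the group Lasso attains it. For baseline covariates and $d\le\Gamma$, the order is $\gamma\Gamma\log p/n$, attained by a multiscale Dantzig selector. In the latter case, with at least $n^2$ groups and $\log^5p\le n$, the weighted group Lasso loses the factor $\Gamma$ for all deterministic weights and all tuning parameters. Without a curvature assumption, the two minimax rates are therefore $\gamma^3\log p/n$ and $\gamma^2\log p/n$, even for well-conditioned designs.

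**Keywords:** Misspecified Cox model; Partial likelihood; Weighted group Lasso; Minimax lower bound; Dantzig selector

## 1 Introduction

Survival studies often record far more covariates than patients. Since Tibshirani [16], the usual response has been to add a sparsity penalty to the partial likelihood of Cox [6]. Proportional hazards can rarely be checked in such data, so one wants guarantees that remain valid when the model is wrong. The target is then the pseudo-true coefficient $\beta^*$ of Struthers and Kalbfleisch [15] and Lin and Wei [11].

Several such guarantees are known. Kong and Nan [9] obtain oracle inequalities for the Lasso under a margin condition on the expected loss. Kong et al. [10] study estimation and inference under misspecification, assuming that the eigenvalues of the population Hessian stay away from zero. For correct models, Huang et al. [7] use restricted eigenvalues of the Hessian, and Underwood et al. [18] prove minimax bounds for a nonparametric relative risk.

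Our starting point is Xiao et al. [20], who treat the weighted group Lasso with misspecification and time-dependent covariates. They place the group stabil condition of Blazère et al. [4] on the design. A separate assumption, their (H.4), passes from the design to the Hessian through a constant $c_l$. With $\gamma$ active coordinates, their bounds have the form

$$
\text{estimation error}\lesssim \frac{\gamma}{c_l}\sqrt{\frac{\log p}{n}},\qquad 
\text{prediction error}\lesssim \frac{\gamma}{c_l^{2}}\,\frac{\log p}{n}.
$$

In logistic or Poisson regression with a bounded linear predictor, the analogous constant is harmless, because the Hessian does not involve the response. The Cox Hessian involves the response through the risk sets. We ask how small $c_l$ can be for a good design, and whether its powers above can be lowered. We know of no earlier lower bound that addresses these questions.

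Contributions:

- The curvature assumption can be removed. Under conditions (A.1)–(A.4) below, $1/c_l$ may be replaced by $\Gamma\asymp\min(\gamma,1/c_l)$ (Theorem 4.1).
- With time-dependent covariates, no estimator improves on the resulting rates. This holds when $p\ge n$ and the estimation bound is below a small constant (Theorem 4.2).
- With baseline covariates, in the same regime, both powers of $\Gamma$ can be halved. They cannot be lowered further when the group size is at most $\Gamma$ (Theorem 4.3).
- The weighted group Lasso cannot achieve this gain with any deterministic weights or any tuning, when there are at least $n^2$ groups and $\log^5p\le n$ (Theorem 4.4).

In linear regression, Zhang et al. [21] and Bellec [3] show that the Lasso predicts poorly on ill-conditioned designs. We follow Bellec in treating small and large tuning parameters separately. In our examples the restricted eigenvalues of the design are bounded below, and the loss comes from the law of the failure time.

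Section 2 fixes notation, and Sect. 3 gives the assumptions. The results are stated in Sect. 4 and proved in Sect. 5.

## 2 A short review of the Cox loss

We observe $n$ independent copies of $(T,\Delta,z(\cdot))$. Here $T\in[0,\tau]$ is the follow-up time, $\Delta$ indicates failure, and $z$ is a left-continuous process in $\mathbb R^p$. The covariates are called *baseline* if $z(t)\equiv z$. Put

$$
Y(t)=1(T\ge t),\qquad F(t)=P(T\le t,\Delta=1),\qquad R(t,\beta)=\mathrm E[Y(t)e^{z(t)^\top\beta}].
$$

The expected loss is

$$
\ell(\beta)=-\mathrm E\big[\Delta\{z(T)^\top\beta-\log R(T,\beta)\}\big].
$$

Replacing $P$ by the empirical law everywhere gives the negative log partial likelihood $\ell_n$. Both functions are convex. We do not assume proportional hazards.

Let $\mathrm E_{t,\beta}$ and $\mathrm{Cov}_{t,\beta}$ refer to the *risk-set law*, whose density with respect to $P$ is $Y(t)e^{z(t)^\top\beta}/R(t,\beta)$. Then

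$$
\nabla\ell(\beta)=\int_0^\tau \mathrm E_{t,\beta}z(t)\,dF(t)-\mathrm E[\Delta z(T)],\qquad
\nabla^2\ell(\beta)=\int_0^\tau \mathrm{Cov}_{t,\beta}z(t)\,dF(t). \tag{2.1}
$$

The empirical versions of these formulas give $\nabla\ell_n(\beta)$ and $H_n(\beta):=\nabla^2\ell_n(\beta)$. For a matrix $M$, we write $\|v\|_M^2=v^\top Mv$ and $\|M\|_{\max}=\max_{j,l}|M_{jl}|$.

## 3 Weighted group Lasso and the class of misspecified models

The coordinates are divided into $G$ groups of size $d$. For weights $\omega_g>0$ and $\lambda>0$, the weighted group Lasso is any

$$
\hat\beta\in\operatorname*{argmin}_{\beta}\Big\{\ell_n(\beta)+\lambda\sqrt d\sum_{g=1}^G\omega_g\|\beta^g\|_2\Big\}. \tag{3.1}
$$

A solution exists because $\ell_n\ge-\log n$. Define $\Omega(\beta)=\sqrt d\sum_g\|\beta^g\|_2$, so that $\Omega(\beta)\ge\|\beta\|_1$.

Let $\beta^*$ minimize $\ell$, and let $S$ be the set of coordinates in its nonzero groups. Put $H=\nabla^2\ell(\beta^*)$ and $\Sigma=\mathrm{Cov}\,z(0)$. Fix $K\ge2$, $\kappa\in[0,1]$, and a positive multiple $\gamma$ of $d$.

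- (A.1): $|z_j(t)|\le K$ for all $j,t$, $\Omega(\beta^*)\le K$, and $|S|\le\gamma$.
- (A.2): $F$ is continuous, $F(0)=0$, $F(\tau)\ge1/K$, $P(T=\tau)\ge1/K$, and $P(T<t)\le KF(t)$ for $t\le\tau$.
- (A.3): $\mathrm E[Y(t)\{z_j(t)-z_j(0)\}^2]\le KF(t)$ for all $j,t$.
- (A.4): $\|v_S\|_2^2\le K\|v\|_\Sigma^2$ on the cone $\mathcal C=\{v:\Omega(v_{S^c})\le3\Omega(v_S)\}$.
- (A.5): $KH\succeq\kappa\Sigma$.

Assumptions (A.2) and (A.3) keep drop-out and covariate drift from accumulating much faster than failures. Baseline covariates always satisfy (A.3).

Assumption (A.4) is the group stabil condition without slack. Unlike [20], we centre the covariates, since $\ell_n$ is invariant under shifts, and we use the customary cone constant 3. Our examples satisfy the inequality for every $v$.

Assumption (A.5) is the averaged, centred counterpart of (H.4) in [20], with $c_l=\kappa/K$. Their assumption is stated conditionally on the covariates, but only its average enters their proof. When $\kappa=0$, (A.5) is empty.

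Let $\mathcal P$ be the class of laws satisfying (A.1)–(A.5), and let $\mathcal P_{\rm b}$ be its subclass with baseline covariates. By Proposition 4.2 below, $\beta^*$ is the unique minimizer of $\ell$ with smallest $\Omega$-norm. Set

$$
\lambda_0=\sqrt{\log p/n},\qquad \Gamma=\min(\gamma,1/\kappa).
$$

Positive constants $c,C,c_0,C_1,\dots$, and those implicit in $\asymp$, depend only on $K$. We work in the regime

$$
p\ge n\ge2,\qquad \gamma\Gamma\lambda_0\le c_0, \tag{3.2}
$$

with $c_0$ sufficiently small. This forces $n$ to be large and $\gamma\le\sqrt n/2$.

For a class $\mathcal Q$, let $\mathfrak M_{\rm pred}(\mathcal Q)$ be the infimum of the numbers $r$ for which some estimator $\bar\beta$ satisfies

$$
\sup_{P\in\mathcal Q}P\big(\|\bar\beta-\beta^*\|_\Sigma^2>r\big)\le1/4 .
$$

Define $\mathfrak M_{\rm est}(\mathcal Q)$ in the same way, using the loss $\Omega(\bar\beta-\beta^*)$.

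## 4 Oracle inequalities and lower bounds for estimation and prediction

### 4.1 Outline of the analysis

The following informal steps explain the rates when $\kappa=0$.

- *Step 1*: A $\gamma$-sparse linear predictor can have all its variance on a fraction $1/\gamma$ of the subjects. If those subjects fail first, they belong to only a fraction $1/\gamma$ of the risk sets. The Hessian then loses a factor $\gamma$ in that direction.
- *Step 2*: Time-dependent covariates can move just before failure. This adds noise to the score in the flat direction while adding little curvature, and gives the exponent 3.
- *Step 3*: With baseline covariates, the flat directions have small metric entropy and the score has small variance along them. Constraining the score in these directions gives the exponent 2. The Lasso must instead set its penalty by the noisiest directions.

### 4.2 High-probability events and automatic curvature

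Let $\mathcal B$ be the event that at least $n/(2K)$ subjects have $T_i=\tau$. Let $\mathcal A$ be the event that

$$
\|\nabla\ell_n(\beta^*)\|_\infty\le C\lambda_0,\qquad \|H_n(\beta^*)-H\|_{\max}\le C\lambda_0 .
$$

**Proposition 4.1** *Assume (A.1), (A.2), $p\ge n\ge2$ and $\lambda_0\le c_0$. Then $P(\mathcal A\cap\mathcal B)\ge1-C/p$. For baseline covariates, any fixed $w$ and any $\nu\ge\log n$,*

$$
P\Big(\mathcal B\cap\Big\{|w^\top\nabla\ell_n(\beta^*)|>C\|w\|_\Sigma\sqrt{\nu/n}+C\|w\|_1\nu/n\Big\}\Big)\le4e^{-\nu}. \tag{4.1}
$$

**Proposition 4.2** *Under (A.1)–(A.3), every $v\in\mathbb R^p$ satisfies*

$$
\|v\|_\Sigma^4\le C\|v\|_1^2\|v\|_H^2 . \tag{4.2}
$$

*Under (A.1)–(A.5), every $v\in\mathcal C$ satisfies*

$$
\Omega(v)\le4\sqrt{K\gamma}\,\|v\|_\Sigma,\qquad \|v\|_\Sigma^2\le C\Gamma\|v\|_H^2 . \tag{4.3}
$$

### 4.3 Sharp rates

**Theorem 4.1** *Let $P\in\mathcal P$, $p\ge n\ge2$ and $\lambda_0\le c_0$. Take $\omega_g\equiv1$ and $\lambda\ge C_1\lambda_0$. On $\mathcal A$, and hence with probability at least $1-C/p$, every solution of (3.1) satisfies*

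$$
\|\hat\beta-\beta^*\|_\Sigma^2\le C\gamma\Gamma^2\lambda^2,\qquad \Omega(\hat\beta-\beta^*)\le C\gamma\Gamma\lambda .
$$

For the rest of this section, $K\ge K_0$, where $K_0$ is a numerical constant.

**Theorem 4.2** (Time-dependent covariates) *Under (3.2),*

$$
\mathfrak M_{\rm pred}(\mathcal P)\asymp\gamma\Gamma^2\lambda_0^2,\qquad \mathfrak M_{\rm est}(\mathcal P)\asymp\gamma\Gamma\lambda_0 .
$$

These rates do not depend on $d$. The logarithmic gain that grouping brings in linear regression (Lounici et al. [12]) is therefore unavailable in $\mathcal P$.

**Theorem 4.3** (Baseline covariates) *Assume (3.2). For every $P\in\mathcal P_{\rm b}$, the estimator $\check\beta$ of Sect. 4.4 satisfies, with probability at least $1-C/p$,*

$$
\|\check\beta-\beta^*\|_\Sigma^2\le C\gamma\Gamma\lambda_0^2,\qquad \Omega(\check\beta-\beta^*)\le C\gamma\sqrt\Gamma\lambda_0 .
$$

*If also $d\le\Gamma$, then $\mathfrak M_{\rm pred}(\mathcal P_{\rm b})\asymp\gamma\Gamma\lambda_0^2$ and $\mathfrak M_{\rm est}(\mathcal P_{\rm b})\asymp\gamma\sqrt\Gamma\lambda_0$.*

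The lower bounds in both theorems use only laws with no censoring before $\tau$, with $P(T=\tau)=1/2$, and with

$$
|z(t)^\top\beta^*|\le1,\qquad cI_p\preceq\mathrm{Cov}\,z(t)\preceq I_p\quad\text{for all }t.
$$

**Theorem 4.4** (Limit of the weighted group Lasso) *Assume (3.2), $G\ge n^2$ and $\log^5p\le n$. For any deterministic positive weights there is $P\in\mathcal P_{\rm b}$ such that, with probability at least $0.9$, simultaneously for all $\lambda>0$ and all solutions of (3.1),*

$$
\|\hat\beta-\beta^*\|_\Sigma^2\ge c\gamma\Gamma^2\lambda_0^2,\qquad \Omega(\hat\beta-\beta^*)\ge c\gamma\Gamma\lambda_0 .
$$

*When $d=1$, this law has $cI_p\preceq\Sigma\preceq I_p$.*

Theorem 4.4 covers cross-validation and even an oracle choice of $\lambda$. Taking $\kappa=0$ in Theorems 4.2 and 4.3 gives $\Gamma=\gamma\ge d$ and the following result.

**Corollary 4.1** *Assume only (A.1)–(A.4), with $p\ge n\ge2$ and $\gamma^4\log p\le c_0^2n$. Then*

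$$
\mathfrak M_{\rm pred}(\mathcal P_{\rm b})\asymp\frac{\gamma^2\log p}{n},\qquad \mathfrak M_{\rm pred}(\mathcal P)\asymp\frac{\gamma^3\log p}{n}.
$$

For comparison, suppose that the Cox model is correct, the covariates are baseline, and censoring is independent of the failure time and covariates. Then (A.1) and (A.2) imply $P(T=\tau\mid z)\ge c$, so $H\succeq c\Sigma$. Theorem 4.1 gives the usual rate $\gamma\log p/n$.

### 4.4 A multiscale Dantzig selector

We add data-driven contrasts to the Dantzig selector of Candès and Tao [5], which Antoniadis et al. [1] adapted to Cox models. The idea of designing contrasts by convex optimization comes from Juditsky and Nemirovski [8]. Our construction uses $K$, $\gamma$ and $\Gamma$.

Split the sample into halves with losses $\ell^{(1)}$ and $\ell^{(2)}$. Let $\mathbb P_1$ and $F_1$ be the empirical versions of $P$ and $F$ in the first half. On that half, compute the estimator $\tilde\beta$ of Theorem 4.1 with $\lambda=2C_1\lambda_0$. Let $\tilde\mu$ be the mean covariate of its subjects with $T_i=\tau$. Put

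$$
x=z-\tilde\mu,\qquad U=F_1(T),\qquad \tilde\Sigma=\mathbb P_1xx^\top,\qquad \tilde H=\nabla^2\ell^{(1)}(\tilde\beta),
$$

$$
\mathcal V=\{v:\|v\|_1\le8\sqrt{K\gamma},\ \|v\|_{\tilde\Sigma}\le1\}.
$$

Let $u_k=64^k/\Gamma$ for $k=0,1,\dots$, stopping at the first $u_k\ge1$. Define the layers $L_0=\{U\le u_0\}$ and $L_k=\{u_{k-1}<U\le u_k\}$, and set

$$
|v|_k^2=\mathbb P_1[(v^\top x)^2;L_k],\qquad \rho_k=2^{-k}/6,\qquad m_k=\lceil C_2\,256^k\gamma/\Gamma\rceil .
$$

Consider every average $y$ of $m_k$ points of $\{0\}\cup\{\pm8\sqrt{K\gamma}\,e_j:j\le p\}$ such that $|y|_k\ge2\rho_k$. In each nonempty cell $\{v\in\mathcal V:|v-y|_k\le\rho_k\}$, choose a minimizer of $\|v\|_{\tilde H}$. Call the set of chosen points $W_k$. The estimator $\check\beta$ minimizes $\Omega(\beta)$ subject to

$$
\|\nabla\ell^{(2)}(\beta)\|_\infty\le C_3\lambda_0,\qquad |w^\top\nabla\ell^{(2)}(\beta)|\le C_3\sqrt{m_k}\,\lambda_0\quad(w\in W_k,\ \text{all }k). \tag{4.4}
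$$

Here $C_2$ and $C_3$ are sufficiently large. If any step is undefined, set $\check\beta=0$.

This estimator is expensive to compute. For $\kappa=0$, a version that solves only $p+2$ convex programs comes close, at a larger sample size. Let $w_j$ minimize $\|v\|_{\tilde H}$ on

$$
\mathcal V_j=\{v\in\mathcal V:(\tilde\Sigma v)_j\ge1/(8\sqrt{K\gamma})\},
$$

omitting empty sets. Put $\Psi(\beta)=\nabla\ell^{(2)}(\tilde\beta)+\tilde H(\beta-\tilde\beta)$. Let $\beta^\dagger$ minimize $\Omega(\beta)$ subject to $\max_j|w_j^\top\Psi(\beta)|\le C_3\lambda_0$.

**Proposition 4.3** *Let $\kappa=0$, $P\in\mathcal P_{\rm b}$, $p\ge n\ge2$ and $\gamma^5\log p\le c_0^2n$. With probability at least $1-C/p$,*

$$
\|\beta^\dagger-\beta^*\|_\Sigma^2\le C\gamma^2\log^2(e\gamma)\,\lambda_0^2 .
$$

## 5 Proofs

We use the inequalities of Hoeffding, Bernstein and Fano in their standard forms; see Wainwright [19].

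### 5.1 Proof of Theorem 4.1

The next lemma is the usual self-concordance argument; compare Bach [2] and Huang et al. [7].

**Lemma 5.1** *Let the covariates be bounded by $K$, and let $\|\beta\|_1,\|\beta'\|_1\le3K$. Put $\delta=\beta'-\beta$ and $M=H_n(\beta)$. Then*

- (a) $cM\preceq H_n(\beta')\preceq CM$ *and* $\delta^\top\{\nabla\ell_n(\beta')-\nabla\ell_n(\beta)\}\ge c\|\delta\|_M^2$;
- (b) $|v_1^\top\{H_n(\beta')-M\}v_2|\le C\|v_1\|_1\|v_2\|_M\|\delta\|_M$ *for all* $v_1,v_2$;
- (c) $\|\nabla\ell_n(\beta')-\nabla\ell_n(\beta)-M\delta\|_\infty\le C\|\delta\|_M^2$.

*Proof* The third derivative of $\ell_n$ is an integral of third central moments under the empirical risk-set laws. By Cauchy–Schwarz, at any point $b$,

$$
|\nabla^3\ell_n(b)[v_1,v_2,v_3]|\le2K\|v_1\|_1\|v_2\|_{H_n(b)}\|v_3\|_{H_n(b)} .
$$

Taking $v_1=\delta$ and $v_2=v_3$, Gronwall's inequality along the segment gives (a). Integrating the display along the segment gives (b), and integrating (b) gives (c). □

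Work on $\mathcal A$ and put $v=\hat\beta-\beta^*$. Choose $C_1$ so that $\|\nabla\ell_n(\beta^*)\|_\infty\le\lambda/2$. Convexity and the Karush–Kuhn–Tucker (KKT) conditions give

$$
0\le v^\top\{\nabla\ell_n(\hat\beta)-\nabla\ell_n(\beta^*)\}\le\lambda\{\Omega(\beta^*)-\Omega(\hat\beta)+\Omega(v)/2\}.
$$

Hence $v\in\mathcal C$, $\Omega(\hat\beta)\le3K$ and $\Omega(v)\le4K$. Lemma 5.1(a) gives $\|v\|_{H_n(\beta^*)}^2\le C\lambda\Omega(v)$, and so

$$
\|v\|_H^2\le C\lambda\Omega(v)+C\lambda_0\Omega(v)^2\le C\lambda\Omega(v).
$$

By (4.3), $\|v\|_\Sigma^2\le C\Gamma\lambda\sqrt\gamma\|v\|_\Sigma$, and both bounds follow. We also record that

$$
\|v\|_{H_n(\beta^*)}^2\le C\gamma\Gamma\lambda^2 . \tag{5.1}
$$

□

### 5.2 Proofs of the minimax lower bounds

*Step 1: A family of laws.* Rescale time so that $\tau=1/2$. Let the failure time be uniform on $(0,1)$ and censored only at $\tau$. Then $F(t)=t$.

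Take disjoint blocks of $m$ coordinates, each a union of groups, where $\Gamma/2\le m\le\gamma$. Let $\mathbf 1_b$ be the indicator vector of block $b$, and set

$$
\Pi=\frac1m\sum_b\mathbf 1_b\mathbf 1_b^\top,\qquad \pi=\frac1{100\Gamma},\qquad h^2=\frac{\Gamma}{2m}\le1 .
$$

Thus $\Pi$ is an orthogonal projection, $\pi h^2=1/(200m)$, and $\pi^2h^2=1/(20000\,m\Gamma)$. Define

$$
z(t)=\xi(t)\sum_b\sigma_b\mathbf 1_b+1(T>\pi)\,\zeta . \tag{5.2}
$$

The $\sigma_b$ are random signs, with mean $a$ for $b$ in a set $\mathcal J$ of $q\le\gamma/m$ blocks and mean zero otherwise. The vector $\zeta$ is centred, has covariance $\Xi$, and satisfies $\Pi\zeta=0$ and $\|\zeta\|_\infty\le2$. The amplitude is one of

$$
\begin{aligned}
\text{static:}\quad&\xi(t)=h\,1(T\le\pi),\\
\text{dynamic:}\quad&\xi(t)=h\,1(T\le\pi)+1(\pi<T<\tau,\ T-D<t\le T),
\end{aligned}
$$

where $D$ is uniform on $(0,\pi^2h^2)$. The variables $T,D,\zeta$ and all the signs are independent.

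**Lemma 5.2** *Let $0<\theta\le1/q$. There is $a>0$, the same for all $\mathcal J$ of size $q$, such that*

$$
\beta^*=\frac\theta m\sum_{b\in\mathcal J}\mathbf 1_b
$$

*minimizes $\ell$. It satisfies $a\le9\pi h\theta$ in the static case and $a\le72\pi^2h^2\theta$ in the dynamic case. With a numerical constant $c$,*

$$
c(\Xi+\Pi)\preceq\mathrm{Cov}\,z(t)\preceq\Xi+\Pi,\qquad H\succeq c(\Xi+\Pi/\Gamma). \tag{5.3}
$$

*If $\|v\|_{\Xi+\Pi}^2\ge\|v_S\|_2^2$ for all $v$, then the law belongs to $\mathcal P$ for $K\ge K_0$.*

*Proof* The linear predictor is $\theta\xi(t)\sum_{b\in\mathcal J}\sigma_b\in[-1,1]$. It involves neither $\zeta$ nor the other signs, so these contribute nothing to the gradient in (2.1). With $\phi(y)=\cosh y+a\sinh y$, we obtain $\nabla\ell(\beta^*)=\psi(a)\sum_{b\in\mathcal J}\mathbf 1_b$, where

$$
\psi(a)=\int_0^\tau\frac{\mathrm E[Y\xi\,\phi'(\theta\xi)\phi(\theta\xi)^{q-1}]}{\mathrm E[Y\phi(\theta\xi)^q]}\,dt-a\varrho,\qquad \varrho=\mathrm E[\Delta\xi(T)].
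$$

Here $Y$ and $\xi$ are evaluated at $t$. For $a,y\in[0,1]$, we have $1\le\phi(y)\le e^y$ and $\phi'(y)\le1.6(y+a)$. The denominator is at least $1/2$. Writing $Q_j=\int_0^\tau\mathrm E[Y\xi^j]\,dt$, we get

$$
\psi(0)>0,\qquad \psi(a)\le9(\theta Q_2+aQ_1)-a\varrho .
$$

For $j=1,2$, the static case has $Q_j=\pi^2h^j/2$ and $\varrho=\pi h$. The dynamic case has $\pi^2h^j/2\le Q_j\le\pi^2h^j$ and $\varrho\ge1/4$. In both cases $9Q_1\le\varrho/2$. By continuity, $\psi$ has a zero in $(0,18\theta Q_2/\varrho]$. This gives the bounds on $a$, and convexity makes $\beta^*$ a minimizer.

Next, $a\le1/2$, $qa^2\le1$ and $m\mathrm E\xi(t)^2\in[1/200,1/100]$. Moreover,

$$
\mathrm{Cov}\{z(t)\mid T,D\}\succeq1(T>\pi)\Xi+\tfrac34m\xi(t)^2\Pi,
$$

$$
\mathrm E z(t)z(t)^\top\preceq\Xi+(1+qa^2)\,m\mathrm E\xi(t)^2\,\Pi .
$$

These give the first part of (5.3). The risk-set density is at least $e^{-2}Y(t)$, so

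$$
H\succeq e^{-2}\int_0^\tau\mathrm E\big[Y(t)\,\mathrm{Cov}\{z(t)\mid T,D\}\big]dt\succeq e^{-2}\big(\tfrac14\Xi+\tfrac34mQ_2\Pi\big).
$$

This proves the second part.

Assumptions (A.4) and (A.5) follow from (5.3) and $1/\Gamma\ge\kappa$. Assumption (A.1) holds since $|z_j|\le3$ and $\Omega(\beta^*)=q\theta\le1$, and (A.2) is immediate. The left side of (A.3) is at most $\pi^2h^2\,1(t>\pi/2)\le t$. □

*Step 2: Fano's inequality.* Take $\zeta=(I_p-\Pi)\varepsilon$, where $\varepsilon$ has independent symmetric signs. Then $\Xi+\Pi=I_p$.

Arrange $qN$ blocks in $q$ rows of length $N=\lfloor p/\gamma\rfloor\ge\sqrt p$, and let $\mathcal J$ contain one block from each row. At most $2^qN^{q/2}$ choices differ from a given choice in at most $q/2$ rows. Greedy selection therefore gives $M\ge N^{q/2}2^{-q}\ge p^{q/8}\ge16$ choices that pairwise differ in more than $q/2$ rows. Any two of their coefficient vectors satisfy

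$$
\|\beta-\beta'\|_2^2\ge q\theta^2/m,\qquad \Omega(\beta-\beta')\ge q\theta .
$$

The signs affect an observation only if $\xi\not\equiv0$. Hence the Kullback–Leibler divergence of each sample law from the one with $a=0$ is at most $nqa^2P(\xi\not\equiv0)$. Suppose that

$$
na^2P(\xi\not\equiv0)\le(\log p)/32 . \tag{5.4}
$$

Then the divergence is at most $\frac14\log M$. By Fano's inequality, every test errs with probability at least $1/2$ under one of the $M$ laws. Since $\Sigma\succeq cI_p$, it follows that

$$
\mathfrak M_{\rm pred}\ge cq\theta^2/m,\qquad \mathfrak M_{\rm est}\ge cq\theta . \tag{5.5}
$$

*Step 3: Choice of parameters.* For Theorem 4.2, use the dynamic family with $m=\gamma$, $q=1$ and $\theta=\gamma\Gamma\lambda_0$. Then $a\le72\lambda_0/20000$, so (5.4) holds. The lower bounds follow from (5.5), and Theorem 4.1 gives the upper bounds.

For Theorem 4.3, use the static family with

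$$
m=d\lfloor\Gamma/d\rfloor\in[\Gamma/2,\Gamma],\qquad q=\lfloor\gamma/m\rfloor\asymp\gamma/\Gamma,\qquad \theta=\Gamma^{3/2}\lambda_0 .
$$

Here $q\theta\le1$ by (3.2). The left side of (5.4) is at most $81n\pi^3\theta^2=81\cdot10^{-6}\log p$. Again (5.5) gives the stated lower bounds. □

### 5.3 Proof of the upper bounds in Theorem 4.3

Write $H^{(i)}=\nabla^2\ell^{(i)}(\beta^*)$, and work on $\mathcal A\cap\mathcal B$ for both halves.

*Step 1: Properties of the first half.* Outside a further event of probability $C/p$, for all $v$ and all $u\ge\lambda_0$,

$$
\|v\|_{\tilde H}^2\ge c\,\mathbb P_1[U(v^\top x)^2],\qquad \mathbb P_1(U\le u)\le Cu, \tag{5.6}
$$

$$
\|v\|_\Sigma^2-C\lambda_0\|v\|_1^2\le\|v\|_{\tilde\Sigma}^2\le C\|v\|_\Sigma^2+C\lambda_0\|v\|_1^2 . \tag{5.7}
$$

To prove this, put $f=v^\top x$ and $\tilde p=\mathbb P_1(T=\tau)\ge1/(2K)$. The function $f$ sums to zero over the subjects with $T_i=\tau$. Cauchy–Schwarz therefore gives $(\mathbb P_1Y(t)f)^2\le(\mathbb P_1Y(t)-\tilde p)\,\mathbb P_1Y(t)f^2$, whence

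$$
\min_{b\in\mathbb R}\mathbb P_1[Y(t)(f-b)^2]\ge\tilde p\,\mathbb P_1[Y(t)f^2]. \tag{5.8}
$$

The empirical risk-set density at $\tilde\beta$ is at least $cY(t)$. Integrating (5.8) against $dF_1$ proves the first part of (5.6).

At $t=0$, (5.8) shows that $\tilde\Sigma$ lies between the sample covariance and $2K$ times the sample covariance. Hoeffding's inequality, applied entrywise, then gives (5.7).

Finally, $P(F(T)\le u)\le Ku$. This is trivial if $u\ge F(\tau)$. Otherwise, apply (A.2) at times $t$ with $F(t)\downarrow u$. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], $F_1$ and the empirical distribution function of $F(T)$ are uniformly within $C\lambda_0$ of their population versions, with probability at least $1-C/p$. This proves the second part of (5.6).

By (4.3), (5.7) and (3.2), every nonzero $v\in\mathcal C$ satisfies

$$
\|v\|_{\tilde\Sigma}\ge\|v\|_\Sigma/2>0,\qquad v/\|v\|_{\tilde\Sigma}\in\mathcal V . \tag{5.9}
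$$

*Step 2: The contrasts detect every direction.* We claim that for each $\bar v\in\mathcal V$ with $\|\bar v\|_{\tilde\Sigma}=1$, there are $k$ and $w\in W_k$ such that

$$
w^\top\tilde H\bar v\ge\|w\|_{\tilde H}^2\ge c\,16^k/\Gamma . \tag{5.10}
$$

Since $\sum_k|\bar v|_k^2=1>\sum_k9\rho_k^2$, some $k$ has $|\bar v|_k\ge3\rho_k$. We apply Maurey's sampling argument [14] in this layer. Write $\bar v$ as the mean of a random element of $\{0\}\cup\{\pm8\sqrt{K\gamma}e_j\}$, and let $y$ be the average of $m_k$ independent copies. By (5.6), $|e_j|_k^2\le Cu_k$. For large $C_2$ we get

$$
\mathrm E|y-\bar v|_k^2\le C\gamma u_k/m_k\le\rho_k^2 .
$$

Some realization thus has $|y-\bar v|_k\le\rho_k$, and hence $|y|_k\ge2\rho_k$. Its cell is convex and contains $\bar v$. The minimizer $w$ in that cell satisfies $w^\top\tilde H(\bar v-w)\ge0$ and $|w|_k\ge\rho_k$.

If $k\ge1$, then (5.6) gives $\|w\|_{\tilde H}^2\ge cu_{k-1}\rho_k^2\ge c16^k/\Gamma$. If $k=0$, then (5.7) gives $\|w\|_\Sigma\ge c$. By (4.2) and (A.5), $\|w\|_H^2\ge c\max(1/\gamma,\kappa)=c/\Gamma$. Lemma 5.1(a) and (3.2) now give

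$$
\|w\|_{\tilde H}^2\ge c(\|w\|_H^2-C\gamma\lambda_0)\ge c/\Gamma .
$$

This proves (5.10).

*Step 3: $\beta^*$ is feasible.* Condition on the first half. Each $w\in W_k$ has $\|w\|_\Sigma\le C$ and $\|w\|_1\le C\sqrt\gamma$. Since $64^k\le64\Gamma$, we have $m_k\le C\gamma\Gamma$, and therefore $\sqrt{\gamma m_k}\lambda_0\le C$.

With $\nu=4m_k\log p$, the threshold in (4.1) is thus at most $C\sqrt{m_k}\lambda_0$. Since $|W_k|\le(2p+1)^{m_k}$, the total failure probability is at most $4\sum_kp^{-2m_k}\le C/p$. Outside this event, $\beta^*$ satisfies (4.4).

*Step 4: The error bound.* Feasibility gives $\Omega(\check\beta)\le\Omega(\beta^*)$, so $v=\check\beta-\beta^*\in\mathcal C$. Suppose $v\ne0$. Put $r=\|v\|_{\tilde\Sigma}$ and $\bar v=v/r$, and take $k,w$ from (5.10).

Let $\delta=\nabla\ell^{(2)}(\check\beta)-\nabla\ell^{(2)}(\beta^*)$. Lemma 5.1(a) and the first constraint in (4.4) give $\|v\|_{H^{(2)}}^2\le C\sqrt\gamma\lambda_0r$. Using Lemma 5.1(b) with (5.1), then $\mathcal A$, and then Lemma 5.1(c), we obtain

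$$
\begin{aligned}
|w^\top(\tilde H-H^{(1)})\bar v|&\le C\|\bar v\|_1\|w\|_{\tilde H}\|\tilde\beta-\beta^*\|_{H^{(1)}}\le C\gamma\sqrt\Gamma\lambda_0\|w\|_{\tilde H},\\
|w^\top(H^{(1)}-H^{(2)})\bar v|&\le C\gamma\lambda_0,\\
|w^\top H^{(2)}\bar v-w^\top\delta/r|&\le C\|w\|_1\|v\|_{H^{(2)}}^2/r\le C\gamma\lambda_0 .
\end{aligned}
$$

By (5.10), each of these is at most $C\gamma\Gamma\lambda_0\|w\|_{\tilde H}^2$. For small $c_0$, it follows that

$$
c\,16^kr/\Gamma\le w^\top\delta\le2C_3\sqrt{m_k}\lambda_0\le C\,16^k\sqrt{\gamma/\Gamma}\,\lambda_0 .
$$

Hence $r\le C\sqrt{\gamma\Gamma}\lambda_0$. Now apply (5.9) and (4.3). □

### 5.4 Proof of Theorem 4.4

*Step 1: Choice of the law.* Order the groups by increasing weight. Rescale the weights and $\lambda$ so that $\omega_{\lfloor G/2\rfloor}=1$. Cut the upper half into consecutive runs of $s=\gamma/d$ groups. There are at least $n$ complete runs.

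If the weights in some run differ by at most a factor 2, let $B$ be that run and call it *balanced*. Otherwise let $B$ be the last complete run, whose weights are at least $2^{n-1}\ge n$.

Use the static family with the single block $B$, and with $m=\gamma$, $q=1$ and $\theta=c_1\gamma\Gamma\lambda_0$. The numerical constant $c_1\le1$ is chosen in Step 2. On $B$, take $\zeta=(I-\Pi)\varepsilon$ as before. On every other group, take $\zeta^g=\varepsilon_g\mathbf 1$, with independent $\varepsilon_g$ uniform on $[-1,1]$. By Lemma 5.2, this law is in $\mathcal P_{\rm b}$, and $cI_p\preceq\Sigma\preceq I_p$ when $d=1$.

Put $v=\hat\beta-\beta^*$, and let $\alpha_g=\mathbf 1^\top\hat\beta^g$ for the groups outside $B$. By (5.3),

$$
\|v\|_\Sigma^2\ge c(\|v_B\|_2^2+\|\alpha\|_2^2),\qquad \Omega(v)\ge\Omega(v_B)+\|\alpha\|_1 . \tag{5.11}
$$

*Step 2: Small tuning parameters, $\lambda\le100c_1\lambda_0$.* Call a subject a survivor if $T_i=\tau$. Condition on the times, on the event that there are at least $n/3$ survivors and at least $n/3$ failures. This event has probability $1-o(1)$.

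Within the lower half of the groups, form $N=\lceil n^{3/2}\rceil$ disjoint batches of a common size $M\ge G^{1/4}/8$. Since $p\le G^2$, we have $\log M\asymp\log p$. In each batch, select the group that minimizes the sum of $\varepsilon_{ig}$ over the survivors. The selected columns are independent. By exchangeability, their entries have a common mean $-\mu$ at the survivors. They have mean zero elsewhere.

We claim that $\mu\ge c\lambda_0$. Split the survivors into $k=\lfloor\log_4M\rfloor$ segments, each of length at least $n/(4k)$. By the central limit theorem, a segment sum is below $-\frac14\sqrt{n/(4k)}$ with probability at least $1/4$. A column sum is therefore below $-\sqrt{nk}/8$ with probability at least $1/M$, and the batch minimum is below this level with probability at least $1/2$. The positive part of the minimum has mean at most $\sqrt n$. Thus $n\mu\ge\sqrt{nk}/16-\sqrt n$, which proves the claim. Fix $c_1$ so that $\mu\ge10^4c_1\lambda_0$.

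Let $\beta^\circ$ equal $\mathbf 1/(dN\mu)$ on each selected group and zero elsewhere. Its penalty is at most $\lambda/\mu\le0.01$. By Hoeffding's inequality, with probability at least $1-2/n$,

$$
\max_i|z_i^\top\beta^\circ+1(T_i=\tau)|\le2\mu^{-1}\sqrt{\log n/N}\le Cn^{-1/4}.
$$

Replacing the zero predictor by $-1(T_i=\tau)$ changes the loss by at most $\frac13\log\{1-(1-e^{-1})/3\}<-0.07$. The loss is 2-Lipschitz in the supremum norm of the predictors, and $|z_i^\top\beta^*|\le\theta\le c_0$. Hence $\ell_n(\beta^\circ)\le\ell_n(\beta^*)-0.05$. Optimality of $\hat\beta$ and convexity give

$$
\nabla\ell_n(\beta^*)^\top v\le\ell_n(\hat\beta)-\ell_n(\beta^*)\le-0.04 .
$$

The gradient is constant within each group outside $B$. On $\mathcal A$, we therefore have

$$
\|v_B\|_1+\|\alpha\|_1\ge c/\lambda_0 . \tag{5.12}
$$

At most $n$ of the $\alpha_g$ are nonzero, by the general position argument of Tibshirani [17]. Indeed, let $\varepsilon_{\cdot g}\in\mathbb R^{n'}$ be column $g$ restricted to the $n'$ subjects with $T_i>\pi$. The gradient at $\hat\beta$ is a linear combination of the $z_i$. The KKT conditions thus give a vector $b$ with $|b^\top\varepsilon_{\cdot g}|=\lambda\omega_g$ for every active group outside $B$. The columns are independent and have densities. Almost surely, no $n'+1$ vectors $\pm\varepsilon_{\cdot g}/\omega_g$ with distinct $g$ lie in one affine hyperplane.

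By (5.11), (5.12) and Cauchy–Schwarz,

$$
\Omega(v)\ge c/\lambda_0,\qquad \|v\|_\Sigma^2\ge\frac{c}{(n+\gamma)\lambda_0^2}\ge\frac c{\log p}.
$$

These imply the required bounds, because $\gamma\Gamma\lambda_0\le1$ and

$$
\gamma\Gamma^2\lambda_0^2\le(\gamma\Gamma)^{3/2}\lambda_0^2\le\lambda_0^{1/2}\le1/\log p .
$$

*Step 3: Large tuning parameters, $\lambda>100c_1\lambda_0$.* Call a subject early if $T_i\le\pi$. Label the $n_e$ early subjects in decreasing order of failure time. Write $\sigma_i$ for the sign of subject $i$, and $\bar\sigma_l$ for the mean of the first $l$ signs.

The variable $\mathbf 1_B^\top z_i/\gamma$ equals $h\sigma_i$ for early subjects and zero for the others. An early subject has linear predictor $h\sigma_i\mathbf 1_B^\top\beta$. Suppose that $\mathbf 1_B^\top\beta\ge0$. Exponential weighting can then only increase the mean sign of the early subjects in a risk set. Including the other subjects multiplies that mean by a number in $(0,1]$. Consequently, for all such $\beta$,

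$$
\frac{\mathbf 1_B^\top\nabla\ell_n(\beta)}\gamma\ge-V,\qquad V=\frac hn\Big\{\Big(\sum_{i\le n_e}\sigma_i\Big)_++\sum_{l\le n_e}(\bar\sigma_l)_-\Big\}. \tag{5.13}
$$

The signs are independent of the times, and $\mathrm E(\bar\sigma_l)_-\le l^{-1/2}$. For large $p$ we get

$$
\mathrm EV\le\pi ha+3/\sqrt n\le2c_1\lambda_0 .
$$

Thus $V\le40c_1\lambda_0<\lambda/2$ with probability at least $0.95$. We show that $\Omega(v_B)\ge\theta/20$ on this event.

If $B$ is not balanced, then $\|\nabla\ell_n\|_\infty\le6<\lambda\omega_g$ for its groups. Hence $\hat\beta_B=0$ and $\Omega(v_B)=\theta$.

If $B$ is balanced, suppose that $\Omega(v_B)<\theta/20$. Then $\mathbf 1_B^\top\hat\beta>0$, and at least $0.9s$ groups of $B$ have $\|v^g\|_2\le\|\beta^{*g}\|_2/2$. In those groups, the angle between $\hat\beta^g$ and $\mathbf 1$ is at most $30^\circ$. The weights in $B$ are at least 1 and within a factor 2 of each other. The KKT conditions therefore give

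$$
\frac{\mathbf 1_B^\top\nabla\ell_n(\hat\beta)}\gamma\le-\lambda\Big(0.9\cdot\frac{\sqrt3}2-0.1\cdot2\Big)<-\frac\lambda2,
$$

which contradicts (5.13).

Finally, $\|v_B\|_2^2\ge\Omega(v_B)^2/\gamma$, so (5.11) gives both bounds. The exceptional events in Steps 2 and 3 do not depend on $\lambda$. Their total probability is below $0.1$ for large $n$. □

### 5.5 Proofs of the propositions

#### 5.5.1 Proof of Proposition 4.1

Hoeffding's inequality gives $P(\mathcal B^c)\le e^{-n/(2K^2)}\le1/p$. Let $f(t)$ be a function of $z(t)$ with $|f(t)|\le b$ and $\mathrm Ef(t)^2\le\varsigma^2$. Denote its population and empirical risk-set means at $\beta^*$ by $\bar f(t)$ and $\bar f_n(t)$. Then $|\bar f(t)|\le C\varsigma$. On $\mathcal B$,

$$
|\bar f_n(t)-\bar f(t)|\le C\Big|\frac1n\sum_{l=1}^nY_l(t)e^{z_l(t)^\top\beta^*}\{f_l(t)-\bar f(t)\}\Big| .
$$

Put $t=T_i$ and condition on observation $i$. All summands are bounded by $Cb$. Those with $l\ne i$ are independent and centred, with variance at most $C\varsigma^2$. Bernstein's inequality and a union bound show that, on $\mathcal B$,

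$$
\max_i|\bar f_n(T_i)-\bar f(T_i)|\le C\varsigma\sqrt{\nu/n}+Cb\nu/n, \tag{5.14}
$$

outside an event of probability $2ne^{-2\nu}\le2e^{-\nu}$.

Apply (5.14) to all $z_j$ and $z_jz_l$, with $\nu=3\log p$. The entries of $\nabla\ell_n(\beta^*)$ and $H_n(\beta^*)$ are then within $C\lambda_0$ of averages of bounded i.i.d. variables. By (2.1), their means are the entries of $\nabla\ell(\beta^*)=0$ and $H$. Hoeffding's inequality proves the first claim.

For (4.1), apply (5.14) to $f=w^\top(z-\mathrm Ez)$. Then apply Bernstein's inequality to the centred variables $\Delta_i\{f_i-\bar f(T_i)\}$, whose variance is at most $C\|w\|_\Sigma^2$. □

#### 5.5.2 Proof of Proposition 4.2

Let $v\ne0$ and $f(t)=v^\top z(t)$, with risk-set mean $\bar f(t)$ at $\beta^*$. Then

$$
\begin{aligned}
\|v\|_\Sigma^2&\le\mathrm E\{f(0)-\bar f(t)\}^2\\
&\le4K^2\|v\|_1^2P(T<t)+2\mathrm E[Y(t)\{f(0)-f(t)\}^2]+2\mathrm E[Y(t)\{f(t)-\bar f(t)\}^2]\\
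&\le6K^3\|v\|_1^2F(t)+2e^{2K^2}\mathrm{Var}_{t,\beta^*}f(t).
\end{aligned}
$$

The last line uses (A.2), (A.3), Minkowski's inequality, and the lower bound $e^{-2K^2}Y(t)$ on the risk-set density.

Put $u=\|v\|_\Sigma^2/(12K^3\|v\|_1^2)$, which is at most $F(\tau)$. The set $\{t:F(t)\le u\}$ has $F$-measure $u$. On it, the risk-set variance is at least $c\|v\|_\Sigma^2$. Integrating in (2.1) proves (4.2).

For $v\in\mathcal C$, (A.4) gives $\Omega(v)\le4\sqrt\gamma\|v_S\|_2\le4\sqrt{K\gamma}\|v\|_\Sigma$. Then (4.2) gives $\|v\|_\Sigma^2\le C\gamma\|v\|_H^2$. Together with (A.5), this proves (4.3). □

#### 5.5.3 Proof of Proposition 4.3

Work on the events of Step 1 in Sect. 5.3, with $\Gamma=\gamma$. Put $f=w_j^\top x$. By the definition of $\mathcal V_j$, Cauchy–Schwarz and (5.6), for $\lambda_0\le u\le1$,

$$
\begin{aligned}
\frac c{\sqrt\gamma}\le\mathbb P_1|f|&\le\mathbb P_1(U\le u)^{1/2}+(\mathbb P_1Uf^2)^{1/2}\,\mathbb P_1[U^{-1};U>u]^{1/2}\\
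&\le C\sqrt u+C\|w_j\|_{\tilde H}\sqrt{\log(e/u)} .
\end{aligned}
$$

Taking $u$ to be a small multiple of $1/\gamma$ gives $\|w_j\|_{\tilde H}^2\ge c/\{\gamma\log(e\gamma)\}$.

Let $\tilde v=\tilde\beta-\beta^*$. Lemma 5.1(b) and (c), the event $\mathcal A$, Theorem 4.1 and (5.1) give

$$
\|\Psi(\beta^*)-\nabla\ell^{(2)}(\beta^*)\|_\infty\le C\big(\|\tilde v\|_{H^{(1)}}^2+\|\tilde v\|_{H^{(2)}}^2+\lambda_0\|\tilde v\|_1\big)\le C\gamma^2\lambda_0^2 .
$$

By (4.1) with $\nu=2\log p$, we have $\max_j|w_j^\top\Psi(\beta^*)|\le C\lambda_0+C\gamma^{5/2}\lambda_0^2$ with probability at least $1-C/p$. Then $\beta^*$ is feasible, and $v=\beta^\dagger-\beta^*\in\mathcal C$.

If $v\ne0$, then $\bar v=v/\|v\|_{\tilde\Sigma}$ lies in $\mathcal V$ and satisfies $1\le\|\bar v\|_1\|\tilde\Sigma\bar v\|_\infty$. Hence $\bar v$ or $-\bar v$ lies in some $\mathcal V_j$. The minimizing property of $w_j$ gives

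$$
\|v\|_{\tilde\Sigma}\|w_j\|_{\tilde H}^2\le|w_j^\top\tilde Hv|\le2C_3\lambda_0 .
$$

The result follows from (5.9). □

## 6 Conclusions and future study

Under (A.1)–(A.5) and (3.2), the inverse curvature constant in the bounds of Xiao et al. [20] can be capped at the sparsity. For time-dependent covariates, no further improvement in rate is possible. For baseline covariates, its exponent can be halved, and this is optimal when $d\le\Gamma$. Under the conditions of Theorem 4.4, deterministic weights and tuning cannot deliver that gain.

We have not determined the rates outside (3.2), the baseline rate when $d>\Gamma$, or the dependence on $K$. It also remains open whether data-dependent weights can escape Theorem 4.4, and whether a convex procedure can attain the baseline rate without the logarithmic loss in Proposition 4.3.
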